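\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}
\newcommand{\cH}{\mathcal{H}}

\title{\bf Recognizing Supermodular and Submodular Instances\\ of Arc Interdiction in Arbitrary Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
Strong valid inequalities for network interdiction are available once the defender's optimal value is known to be supermodular or submodular in the attack. We determine the complexity of deciding whether a given instance has either property. The network is an arbitrary directed graph with given parameters, and each binary attack changes one arc. For maximum flow (MaxF) interdiction, and for shortest path (SP) interdiction with nonnegative lengths, we prove that supermodularity forces a closed form: the flow lost by attacking arcs, or the length saved by sparing them, is a coverage function with at most $n(n+1)/2$ terms, where $n$ is the number of attackable arcs. This leads to necessary and sufficient conditions for supermodularity that can be checked with $O(n^2)$ maximum flow or shortest path computations. In particular, convexity of flow games with public arcs and one arc per player is decidable in polynomial time. We also give a polynomial test for submodularity in SP interdiction. In contrast, it is strongly coNP-complete to decide submodularity in MaxF interdiction, and to decide either property in min-cost flow interdiction with costs of arbitrary sign.
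\end{abstract}

\section{Introduction}\label{sec:intro}

A network interdiction problem has two players. An attacker degrades some arcs of a directed network $\mathcal G=(\mathcal V,\mathcal A)$, and a defender then operates what remains as well as possible. Let $N\subseteq\mathcal A$ be the set of attackable arcs, let $n=|N|$, and let $\delta_j>0$ be the impact of attacking $j\in N$. We write $\phi(X)$ for the defender's optimal value when the arcs of $X\subseteq N$ are attacked, and identify $X$ with its indicator vector $x$. We consider three defenders.
\begin{itemize}
\item \emph{Maximum flow (MaxF).} The arcs have capacities $f\ge0$, and an attack lowers $f_j$ to $f_j-\delta_j\ge0$. The value $\phi(X)$ is that of a maximum $s$--$t$ flow. Several sources, or several sinks, can be merged into one.
\item \emph{Shortest path (SP).} The arcs have lengths $c\ge0$, and an attack raises $c_j$ to $c_j+\delta_j$. The value $\phi(X)$ is the distance from $s$ to $t$.
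\item \emph{Min-cost flow (MinCF).} The defender solves $\min\{c^\top y: Ty\ge d,\ 0\le y\le f\}$, where $Ty$ is the vector of net inflows and $c$ has arbitrary sign. The attacks either lower capacities or raise costs.
\end{itemize}

Cutting plane methods for the attacker's problem benefit from the following properties.

\begin{definition}
A function $h:2^N\to\mathbb R$ is \emph{submodular} if $h(S)+h(S')\ge h(S\cup S')+h(S\cap S')$ for all $S,S'\subseteq N$. It is \emph{supermodular} if $-h$ is submodular.
\end{definition}

\noindent Two assumptions are in force throughout.

\begin{assumption}[Single-arc attacks]\label{asp:arc}
Each attack decision is binary and changes one parameter of one arc. The function $\phi$ is considered on all subsets of $N$, whatever the attacker's budget.
\end{assumption}

\begin{assumption}[Finite values]\label{asp:finite}
All parameters are rational, and $\phi(X)$ is finite for every $X\subseteq N$.
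\end{assumption}

\noindent Our question is the one that must be answered before such methods are applied: given the network and its parameters, is $\phi$ supermodular, and is it submodular?

\subsection{Review of Most Relevant Literature}

One line of work asks when these properties hold for \emph{all} values of the parameters. For network flows it begins with the substitutes and complements of Gale and Politof~\cite{GP} and Granot and Veinott~\cite{GV}. For general linear programs it includes the theorems of Chen, Long, and Qi~\cite{CLQ} and Long, Qi, and Zhang~\cite{LQZ}. Zhou, Jiang, and Shen~\cite{ZJS}, whose paper is our starting point, specialize those theorems to interdiction. They obtain conditions on the directions of the attackable arcs along paths and cycles, and report large speedups from the associated inequalities. Since the conditions are restrictive, they also consider \emph{given} parameters. There they obtain sufficient conditions for general networks, and necessary and sufficient conditions for SP and MaxF interdiction in series-parallel networks.

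A second line comes from cooperative games, where supermodularity is called convexity. Koh and Sanit\`a~\cite{KS} recognize submodular spanning tree games in polynomial time. Closest to our work, Xiao, Zhang, and Fang~\cite{XZF} characterize and recognize convex flow games without public arcs. In our terms, every arc is attackable and an attack deletes it. They prove that convexity holds exactly when all $s$--$t$ paths can carry their full capacities at once, and that the game is then a nonnegative combination of the unanimity games of these paths. Non-attackable arcs and partial capacity reductions correspond to the \emph{public arcs} of~\cite{RMPT,LXF}. They allow the defender to reroute flow, and the description by paths no longer holds (Example~\ref{ex:reroute}).

We use several earlier ideas. The reconstruction of a triangle-free set family from pairwise data, and the quadratic bound on its size, go back to Ryser~\cite{Ryser} and Anstee~\cite{Anstee}. Our inequality for five cuts is a form of the five-ary multimorphism of \v Zivn\'y, Cohen, and Jeavons~\cite{ZCJ}, who used it to show that not all submodular functions can be expressed by cuts. The inequalities that our algorithm tests are of the type introduced by Nemhauser and Wolsey~\cite{NW}. Our hardness proofs build on Stockmeyer's reduction for the girth of transversal matroids (see~\cite{McC}) and on the hardness of recognizing supermodular polynomials~\cite{Crama,GS}. We prove the versions of these tools that we need.

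\subsection{Preliminary}\label{sec:pre}

We treat MaxF and SP interdiction together through the \emph{gain function}
\begin{equation}\label{eq:gain}
g(S):=\begin{cases}\phi(\emptyset)-\phi(S)&\text{for MaxF},\\ \phi(N)-\phi(N\setminus S)&\text{for SP}.\end{cases}
\end{equation}
It measures the flow lost when $S$ is attacked, or the length saved when $S$ is spared. In both cases $g$ is nondecreasing, $g(\emptyset)=0$, and $\phi$ is supermodular if and only if $g$ is submodular.

Every function $h$ with $h(\emptyset)=0$ has a unique expansion
\begin{equation}\label{eq:expansion}
h(S)=\sum_{K\subseteq N:\ K\cap S\ne\emptyset}m_K
\end{equation}
with real coefficients, by M\"obius inversion of $Y\mapsto h(N)-h(N\setminus Y)$. For distinct $i,j\in S$ we have
\begin{equation}\label{eq:D}
D_{ij}h(S):=h(S-i)+h(S-j)-h(S)-h(S-i-j)=\sum_{K:\ K\cap S=\{i,j\}}m_K ,
\end{equation}
and $h$ is submodular if and only if all these numbers are nonnegative.

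\begin{definition}
The function $h$ is a \emph{coverage function} if all coefficients in~\eqref{eq:expansion} are nonnegative. Its \emph{support} is $\cH=\{K:m_K>0\}$.
\end{definition}

\begin{definition}
A \emph{cycle of length $r\ge3$} in a set family $\cH$ consists of distinct elements $i_1,\dots,i_r$ and members $K_1,\dots,K_r$ with $K_l\cap\{i_1,\dots,i_r\}=\{i_l,i_{l+1}\}$, indices taken modulo $r$. The family is \emph{triangle-free} if it has no cycle of length three. It is \emph{balanced} if it has no cycle of odd length.
\end{definition}

\noindent Coverage functions are submodular by~\eqref{eq:D}. The converse fails in general, and a support can have $2^n-1$ members.

\subsection{Contributions of the Paper}

Under Assumptions~\ref{asp:arc} and~\ref{asp:finite}, we settle the six recognition problems in Table~\ref{tab:main}.

\begin{table}[htbp]
\centering
\begin{tabular}{lll}
\toprule
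Defender & Is $\phi$ supermodular? & Is $\phi$ submodular?\\
\midrule
SP & polynomial (Theorem~\ref{thm:check}) & polynomial (Theorem~\ref{thm:SPsub})\\
MaxF & polynomial (Theorem~\ref{thm:check}) & coNP-complete (Theorem~\ref{thm:MFhard})\\
MinCF & coNP-complete (Theorem~\ref{thm:MCFhard}) & coNP-complete (Theorem~\ref{thm:MCFhard})\\
\bottomrule
\end{tabular}
\caption{Recognition in arbitrary directed networks with given parameters.}\label{tab:main}
\end{table}

\begin{enumerate}
\item We prove that the gain function of a supermodular MaxF or SP instance is a coverage function with at most $n(n+1)/2$ terms, however large the network is. For MaxF its support is balanced.
\item Our main result gives necessary and sufficient conditions for supermodularity in these two models. They are checked with $O(n^2)$ maximum flow or shortest path computations, and the test returns the closed form. It needs neither the series-parallel structure of~\cite{ZJS} nor the absence of public arcs assumed in~\cite{XZF}.
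\item We characterize the submodular SP instances by polynomially many conditions. The three remaining problems admit no polynomial test unless $\mathrm P=\mathrm{NP}$.
\end{enumerate}

\subsection{Structure of the Paper}

Section~\ref{sec:super} treats supermodularity in MaxF and SP interdiction, and Section~\ref{sec:sub} treats submodularity. Section~\ref{sec:MCF} turns to MinCF interdiction, and Section~\ref{sec:conclusions} concludes. All proofs are in Appendix~\ref{apd}.

\medskip
\noindent\emph{Notations:} We write $S+j$ for $S\cup\{j\}$ and $S-j$ for $S\setminus\{j\}$. For a vector $p$, we put $p(S)=\sum_{j\in S}p_j$. The indicator vector of $K$ is $\chi_K$. Small sets are sometimes written without braces, as in $ab$. Paths are directed and simple, and parallel arcs are allowed.

\section{Supermodularity Conditions in MaxF and SP Interdiction}\label{sec:super}

\subsection{Closed Form of the Value Function}

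Theorem~\ref{thm:form} shows that supermodularity, a condition on second differences, fixes the signs of all higher differences as well. The proof is in Appendix~\ref{apd:form}.

\begin{theorem}\label{thm:form}
In MaxF or SP interdiction, $\phi$ is supermodular if and only if $g$ is a coverage function. In that case its support $\cH$ is triangle-free, $|\cH|\le n(n+1)/2$, and\\
(i) for MaxF, $\cH$ is balanced and $\displaystyle\phi(x)=\phi(N)+\sum_{K\in\cH}m_K\prod_{j\in K}(1-x_j)$;\\
(ii) for SP, $\displaystyle\phi(x)=\phi(\emptyset)+\sum_{K\in\cH}m_K\prod_{j\in K}x_j$.
\end{theorem}

\noindent The examples of this section concern MaxF interdiction, and in each of them an attack deletes its arc.

\begin{example}\label{ex:reroute}
Take non-attackable unit arcs $(s,u),(u,v),(v,t)$ and attackable unit arcs $1=(s,v)$ and $2=(u,t)$. Then $\phi(x)=1+(1-x_1)(1-x_2)$, which is supermodular. No path contains the member $\{1,2\}$ of $\cH$, and the three $s$--$t$ paths cannot all be saturated at once.
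\end{example}

\begin{example}\label{ex:bip}
Take a bipartite graph without isolated nodes and direct its edges from left to right, as non-attackable unit arcs. Join $s$ to each left node, and each right node to $t$, by an attackable arc whose capacity is the degree of that node. Then $g(S)$ counts the edges with an attacked end, so $\cH$ is the edge set. Thus $|\cH|$ can be $\lfloor n^2/4\rfloor$, and the bound in Theorem~\ref{thm:form} has the right order.
\end{example}

\subsection{Check Conditions}

Theorem~\ref{thm:form} is not yet a test, because it refers to exponentially many coefficients. We first compute the only possible closed form, and then verify it. Define the symmetric \emph{interaction matrix} $w$ by
\[
w_{ii}=g(\{i\}),\qquad w_{ij}=g(\{i\})+g(\{j\})-g(\{i,j\})\quad(i\ne j).
\]

\begin{theorem}\label{thm:check}
In MaxF or SP interdiction, $\phi$ is supermodular if and only if the following two conditions hold.
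\begin{itemize}
\item[(C1)] $w=\sum_{K\in\cH}m_K\chi_K\chi_K^\top$ for a triangle-free family $\cH$ of nonempty sets and weights $m_K>0$.
\item[(C2)] Let $q$ be the coverage function with these coefficients. For $B\subseteq N$ and $j\in N$, put $p^B_j=q(B+j)-q(B)$.
\begin{itemize}
\item MaxF: for every $B$ with $|B|=1$, the maximum flow under the capacities $f_j-\delta_j+\min\{\delta_j,p^B_j\}$, $j\in N$, is at least $\phi(\emptyset)-q(B)$.
\item SP: for every $B$ with $|B|=2$, the distance under the lengths $c_j+\min\{\delta_j,p^B_j\}$, $j\in N$, is at least $\phi(N)-q(B)$.
\end{itemize}
\end{itemize}
There is at most one decomposition as in (C1), and $g=q$ when both conditions hold. Algorithm~\ref{alg} checks them with $O(n^2)$ maximum flow or shortest path computations on $\mathcal G$ and polynomial additional work.
\end{theorem}

\noindent In the algorithm, a \emph{clique} is a nonempty set $K$ such that $w_{ij}>0$ for all $i,j\in K$, including $i=j$.

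\begin{algorithm}[htbp]
\caption{Test for supermodularity in MaxF or SP interdiction}\label{alg}
Compute $w$ and set $\cH=\emptyset$\;
\While{$w$ has a positive diagonal entry}{
Grow an inclusion-wise maximal clique $K$ greedily, and add it to $\cH$\;
Set $m_K=\min_{i,j\in K}w_{ij}$ and replace $w$ by $w-m_K\chi_K\chi_K^\top$\;
}
Reject if $w\ne0$ or if $\cH$ is not triangle-free\;
Reject if (C2) fails; otherwise accept and return $(\cH,m)$\;
\end{algorithm}

For MaxF, condition (C2) has a direct meaning. After any single attack $k$, it must be possible to lower every other attackable arc $j$ to capacity $f_j-\delta_j+\phi(\{k\})-\phi(\{k,j\})$, all at the same time, without losing more flow.

The proof, in Appendix~\ref{apd:check}, studies a minimal set $U$ on which $g$ and $q$ differ. We show that the interactions inside $U$ all involve one arc (MaxF) or one of two arcs (SP). Taking these arcs as $B$ exposes the difference. The set $U$ itself can be large, so inspecting small attacks is not enough.

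\begin{example}
Put $n\ge3$ parallel attackable unit arcs in series with one non-attackable unit arc. Then $g(N)=1$, and $g$ vanishes on every proper subset of $N$. Condition (C1) holds with $\cH=\emptyset$. Condition (C2) fails, since it lowers all attackable capacities to zero.
\end{example}

\subsection{Compact Convex Hull Descriptions}

The attacker minimizes $\phi$ in MaxF interdiction and maximizes it in SP interdiction. The output of Algorithm~\ref{alg} describes the relevant convex hull, before budget constraints are added, without reference to the network. Both corollaries below are proved in Appendix~\ref{apd:cor}.

\begin{corollary}\label{cor:hull}
Suppose that $\phi$ is supermodular, and let $x\in[0,1]^N$ and $z\in[0,1]^{\cH}$.\\
(i) For MaxF, the convex hull of $\{(x,\theta):x\in\{0,1\}^N,\ \theta\ge\phi(x)\}$ is the projection of
\[
\theta\ge\phi(N)+\sum_{K\in\cH}m_Kz_K,\qquad z_K+x(K)\ge1\quad(K\in\cH).
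\]
(ii) For SP, the convex hull of $\{(x,\theta):x\in\{0,1\}^N,\ \theta\le\phi(x)\}$ is the projection of
\[
\theta\le\phi(\emptyset)+\sum_{K\in\cH}m_Kz_K,\qquad z_K\le x_j\quad(j\in K\in\cH).
\]
\end{corollary}

\noindent In case (ii), these $O(n^3)$ constraints replace the $n!$ permutation inequalities that are otherwise generated as cuts~\cite[Section~1.1]{ZJS}.

\subsection{Special Case: Flow Games with Public Arcs}

In a flow game with public arcs, each arc of $N$ is a player and the other arcs are free to use. The worth of a coalition $Y\subseteq N$ is the maximum flow on $Y$ and the public arcs, normalized so that the empty coalition has worth zero.

\begin{corollary}\label{cor:game}
Convexity of a flow game with public arcs and one arc per player can be decided in polynomial time. If the game is convex, its Harsanyi dividends are nonnegative, at most $n(n+1)/2$ of them are positive, and its Shapley value can be computed in polynomial time.
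\end{corollary}

\section{Submodularity Conditions in SP and MaxF Interdiction}\label{sec:sub}

\subsection{Shortest Path Interdiction}

Put $\rho(X)=\phi(X)-\phi(\emptyset)$, $R=\{j\in N:\rho(\{j\})>0\}$, and $N_0=N\setminus R$. Submodularity requires $\rho(N_0)=0$, so suppose that this holds. Fix a shortest path $P_0$ under the attack $N_0$. It avoids $N_0$ and is also shortest under no attack, so it contains $R$. Number the arcs of $R$ as $1,\dots,r$ along $P_0$. An \emph{interval} is a nonempty set of consecutive elements of $R$.

\begin{theorem}\label{thm:SPsub}
In SP interdiction, $\phi$ is submodular if and only if $\rho(N_0)=0$ and\\
(i) $\rho(I\cup N_0)=\rho(I)$ for every interval $I$;\\
(ii) $\rho(I)+\rho(J)\ge\rho(I\cup J)+\rho(I\cap J)$ for all intervals $I,J$ whose union is an interval.\\
These conditions involve only $O(n^2)$ shortest path computations.
\end{theorem}

\noindent The proof is in Appendix~\ref{apd:SPsub}.

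\subsection{Maximum Flow Interdiction}

In a series-parallel network, the maximum flow is submodular whenever no $s$--$t$ path contains two attackable arcs~\cite[Section~3.2]{ZJS}. In general networks, even this case is hard to decide. The proof is in Appendix~\ref{apd:MFhard}.

\begin{theorem}\label{thm:MFhard}
Deciding whether $\phi$ is submodular in MaxF interdiction is strongly coNP-complete. This holds even if the network is acyclic, each attack deletes an arc of unit capacity, and no $s$--$t$ path contains two attackable arcs.
\end{theorem}

\section{Min-Cost Flow Interdiction}\label{sec:MCF}

With costs, a single attackable arc can control flow in many separate parts of a network. This makes both properties hard to recognize, as we prove in Appendix~\ref{apd:MCFhard}.

\begin{theorem}\label{thm:MCFhard}
In MinCF interdiction with costs of arbitrary sign, deciding whether $\phi$ is supermodular and deciding whether $\phi$ is submodular are both strongly coNP-complete. This holds for attacks on capacities and for attacks on costs.
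\end{theorem}

\section{Conclusions}\label{sec:conclusions}

For binary attacks on single arcs, we have classified the recognition of supermodularity and submodularity in three interdiction models on arbitrary directed networks. Supermodular MaxF and SP instances can be certified in polynomial time, and their value functions can then be written down with quadratically many terms.

These results concern the value function, and the budgeted attack problem can remain hard. Example~\ref{ex:bip} with a cardinality budget is maximum vertex coverage in bipartite graphs, which is NP-hard~\cite{AS}. We have not tested the formulations of Corollary~\ref{cor:hull} numerically. We also leave open which balanced families occur as supports in MaxF interdiction.

\appendix
\section{Proofs}\label{apd}

\subsection{Exchanges of Cuts and Paths}\label{apd:exchange}

In Appendices~\ref{apd:exchange}--\ref{apd:check} we use an equivalent network, in which attacking $j$ deletes a \emph{switch arc}, also called $j$. All other arcs are \emph{ordinary}.

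\medskip\noindent\textbf{MaxF.}
Replace the attackable arc $j$ by two parallel routes. One is an ordinary arc of capacity $f_j-\delta_j$. The other is an ordinary arc of capacity $\delta_j$ followed by the switch arc, which has infinite capacity. A \emph{cut} is a node set $W$ with $s\in W$ and $t\notin W$, and $\kappa(W)$ is the capacity of the ordinary arcs leaving it. An \emph{$S$-cut} is a cut whose leaving switch arcs all belong to $S$. Then $\phi(S)$ is the minimum of $\kappa$ over the $S$-cuts. We use the inequality
\[
\kappa(W)+\kappa(W')\ge\kappa(W\cup W')+\kappa(W\cap W')
\]
with three observations. An arc that leaves neither $W$ nor $W'$ leaves neither their union nor their intersection. An arc whose head is in $W$ does not leave the union. An arc whose tail is outside $W$ does not leave the intersection.

\medskip\noindent\textbf{SP.}
Replace $j$ by an ordinary arc of length $c_j+\delta_j$ and a parallel switch arc of length $c_j$. An \emph{$S$-path} is an $s$--$t$ path whose switch arcs all belong to $S$. A shortest $S$-path has length $\phi(N)-g(S)$. If $g(S)>g(S-j)$, then every shortest $S$-path uses $j$. To \emph{splice} two paths at a common arc is to exchange their parts after that arc. This gives two walks of the same total length. Since lengths are nonnegative, each contains an $s$--$t$ path that is no longer.

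\begin{lemma}\label{lem:splice}
In SP interdiction, let $i,j,k\in S$ be distinct.\\
(i) If a shortest $(S-k)$-path uses $i$ before $j$, and a shortest $(S-i)$-path uses $j$ before $k$, then $D_{ik}g(S)\le0$.\\
(ii) If a shortest $S$-path uses $i,j,k$ in this order, and a shortest $(S-i-k)$-path uses $j$, then $D_{ik}g(S)\ge0$.
\end{lemma}
\begin{proof}
Splice at $j$. In (i) we obtain an $S$-path and an $(S-i-k)$-path. In (ii) we obtain an $(S-k)$-path and an $(S-i)$-path.
\end{proof}

The next lemma holds for every instance, supermodular or not.

\begin{lemma}\label{lem:three}
Let $\Gamma(S)$ be the graph on $S$ in which $i$ and $j$ are adjacent if $D_{ij}g(S)>0$. For MaxF this graph is bipartite. For SP it has no triangle.
\end{lemma}
\begin{proof}
\emph{MaxF.} For $i\in S$, let $W_i$ be a minimum $(S-i)$-cut. Give $i$ the sign $+$ if its head is in $W_i$, and the sign $-$ otherwise. In the latter case its tail is outside $W_i$. If $i$ and $j$ both have sign $+$, then $W_i\cup W_j$ is an $(S-i-j)$-cut and $W_i\cap W_j$ is an $S$-cut. If both have sign $-$, the union and the intersection change roles. In either case $\phi(S-i)+\phi(S-j)\ge\phi(S)+\phi(S-i-j)$, that is, $D_{ij}g(S)\le0$.

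\emph{SP.} If $D_{ij}g(S)>0$, then $g(S-i)-g(S-i-j)>g(S)-g(S-j)\ge0$, so every shortest $(S-i)$-path uses $j$. Suppose that $\Gamma(S)$ has a triangle. For each of its elements $k$, fix a shortest $(S-k)$-path, and orient the other two elements by their order on that path. Every orientation of a triangle contains a directed path $i\to j\to k$. Lemma~\ref{lem:splice}(i) gives $D_{ik}g(S)\le0$, a contradiction.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:form}}\label{apd:form}

\begin{proof}
If $g$ is a coverage function, then $\phi$ is supermodular. For the converse, we use only that $g$ is nondecreasing and submodular and that no $\Gamma(S)$ has a triangle. These properties pass to the restriction of $g$ to any subset of $N$, so we argue by induction on $n$.

Let $m_K$ be the coefficients of $g$ in~\eqref{eq:expansion}. We have $m_{\{i\}}=g(N)-g(N-i)\ge0$ and $m_{\{i,j\}}=D_{ij}g(N)\ge0$. Suppose that $K$ is an inclusion-wise minimal set with $m_K<0$, so that $|K|\ge3$. For $k\in K$, the coefficient of $K-k$ in the restriction of $g$ to $N-k$ is $m_{K-k}+m_K$. It is nonnegative by induction, and hence $m_{K-k}>0$.

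Choose distinct $i,j,k\in K$ and put $S=(N\setminus K)\cup\{i,j,k\}$. The sets that meet $S$ exactly in $\{i,j\}$ are subsets of $K-k$, and $K-k$ is one of them. By~\eqref{eq:D} and the minimality of $K$, we get $D_{ij}g(S)\ge m_{K-k}>0$. The same holds for the other two pairs, so $\Gamma(S)$ has a triangle. This contradiction shows that $g$ is a coverage function.

If $\cH$ has a cycle on the elements $S=\{i_1,\dots,i_r\}$, then $\Gamma(S)$ contains a cycle of length $r$ by~\eqref{eq:D}. By Lemma~\ref{lem:three}, $\cH$ is therefore triangle-free, and it is balanced for MaxF. Formulas (i) and (ii) follow from~\eqref{eq:gain} and $g(N)=\sum_Km_K$. The bound on $|\cH|$ follows from Lemma~\ref{lem:peel}.
\end{proof}

\begin{lemma}\label{lem:peel}
On any symmetric matrix $w$, the loop of Algorithm~\ref{alg} stops within $n(n+1)/2$ rounds and never selects a set twice. If $w=\sum_{K\in\cH}m_K\chi_K\chi_K^\top$ for a triangle-free family $\cH$ of nonempty sets and positive weights, the loop returns exactly this family and these weights.
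\end{lemma}
\begin{proof}
Each round turns a positive entry of the selected clique into zero, and no entry increases. This proves the first claim.

For the second, we show that every clique lies in a member of $\cH$. This is clear for cliques of size at most two. Let $C$ be a minimal counterexample, with distinct elements $i,j,k$. Some member contains $C-i$, and it cannot contain $i$. The same holds for $j$ and $k$. These three members form a cycle of length three, a contradiction.

Every member is a clique. Hence a maximal clique $K$ is a member and lies in no other member. Apply the previous paragraph to the triangle-free family $\cH\setminus\{K\}$. It shows that $K$ is not a clique of the nonnegative matrix $w-m_K\chi_K\chi_K^\top$. Therefore $\min_{i,j\in K}w_{ij}=m_K$. The round removes exactly the term of $K$, and induction completes the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:check}}\label{apd:check}

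\begin{proof}
By Lemma~\ref{lem:peel}, the decomposition in (C1) is unique, and Algorithm~\ref{alg} finds it if it exists. Triangle-freeness is checked by inspecting each triple of elements against the $O(n^2)$ members. Computing $w$ and checking (C2) take $O(n^2)$ network computations.

We next rewrite (C2). For MaxF, consider $\min_S\{\phi(S)+p^B(S)\}$ and minimize over $S$ for a fixed cut of the original network. Each attackable arc in the cut contributes $\min\{f_j,\,f_j-\delta_j+p^B_j\}$, so the minimum is the flow value in (C2). For SP, the same argument with a fixed path shows that $\min_S\{\phi(N\setminus S)+p^B(S)\}$ is the distance in (C2). In both models, the condition for $B$ is thus equivalent to
\begin{equation}\label{eq:test}
g(S)\le q(B)+p^B(S)\qquad\text{for all }S\subseteq N.
\end{equation}

\emph{Necessity.} If $\phi$ is supermodular, Theorem~\ref{thm:form} gives (C1) with $q=g$. Then $g(S)\le q(S\cup B)\le q(B)+p^B(S)$, which is~\eqref{eq:test}.

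\emph{Sufficiency.} Assume (C1) and (C2). We prove $g=q$. By (C1) the two functions agree on sets of size at most two. Suppose that $U$ is an inclusion-wise minimal set with
\[
\varepsilon:=g(U)-q(U)\ne0 .
\]
Then $|U|\ge3$. For nonempty $K\subseteq U$, let $\mu_K$ be the total weight of the members $K'\in\cH$ with $K'\cap U=K$. These are the coefficients of the restriction of $q$ to $U$. By~\eqref{eq:D},
\begin{equation}\label{eq:DU}
D_{ij}g(U)=\mu_{\{i,j\}}-\varepsilon .
\end{equation}
If $\varepsilon<0$, then $\Gamma(U)$ is complete, contrary to Lemma~\ref{lem:three}. Hence $\varepsilon>0$.

Call $K\subseteq U$ a \emph{link} if $|K|\ge2$ and $\mu_K>0$. Since $\cH$ is triangle-free, the links of size two form a graph without triangles. Lemmas~\ref{lem:MF} and~\ref{lem:SP} below provide a set $B\subseteq U$ that meets every link, with $|B|=1$ for MaxF and $|B|=2$ for SP. A member of $\cH$ that misses $B$ then has at most one element in $U$. Therefore
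\[
q(B)+p^B(U)=q(U)<g(U),
\]
which contradicts~\eqref{eq:test}.
\end{proof}

The MaxF case needs an exchange among five cuts. It is a form of the multimorphism in~\cite[Section~3.3]{ZCJ}.

\begin{lemma}\label{lem:five}
Let $a,a',b,b'$ be arcs, and let $W_{ab},W_{ab'},W_{a'b},W_{a'b'},W_0$ be cuts. Suppose that $W_{ij}$ contains the head of $i$ and excludes the tail of $j$, for all $i\in\{a,a'\}$ and $j\in\{b,b'\}$. Then there are cuts $V_a,V_{a'},V_*,V_b,V_{b'}$ such that\\
(i) for $i\in\{a,a'\}$, the head of $i$ is in both $V_i$ and $V_*$;\\
(ii) for $j\in\{b,b'\}$, the tail of $j$ is in neither $V_j$ nor $V_*$;\\
(iii) no arc leaves more of the new cuts than of the old cuts.
\end{lemma}
\begin{proof}
For $\sigma\subseteq\{ab,ab',a'b,a'b',0\}$, let $\pi(\sigma)$ consist of the first $|\sigma|$ symbols of the list $(a,a',*,b,b')$, with the following exceptions.
\begin{center}
\begin{tabular}{ll}
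\toprule
$\sigma$ & $\pi(\sigma)$\\
\midrule
$\{a'b\}$ or $\{a'b'\}$ & $\{a'\}$\\
$\{ab,ab'\}$ & $\{a,*\}$\\
$\{a'b,a'b'\}$ & $\{a',*\}$\\
$\{ab,a'b,0\}$ & $\{a,a',b\}$\\
$\{ab',a'b',0\}$ & $\{a,a',b'\}$\\
a four-element set containing $\{ab',a'b',0\}$ & $\{a,a',*,b'\}$\\
\bottomrule
\end{tabular}
\end{center}
The map $\pi$ preserves cardinality. We check that it also preserves inclusion, one element at a time. A pair has image $\{a,a'\}$ unless it is exceptional, and the image of an exceptional pair contains the images of its two singletons. The image of every triple contains $a$ and $a'$. A triple that contains an exceptional pair is not exceptional, so its image also contains $*$. The image of every four-element set contains $a,a',*$. No such set contains both exceptional triples, and the fourth symbol is the one required by the exceptional triple it contains, if any.

For a node $u$, let $\sigma(u)$ be the set of indices of the old cuts containing $u$. Put $u$ in $V_l$ exactly when $l\in\pi(\sigma(u))$. Each $V_l$ contains $s$ and excludes $t$. The head of $a$ has $\sigma\supseteq\{ab,ab'\}$, so its image contains $a$ and $*$. The tail of $b$ has $\sigma\subseteq\{ab',a'b',0\}$, so its image contains neither $b$ nor $*$. The arcs $a'$ and $b'$ are handled in the same way, which proves (i) and (ii). For an arc whose tail and head have index sets $\sigma$ and $\sigma'$,
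\[
|\pi(\sigma)\setminus\pi(\sigma')|\le|\pi(\sigma)|-|\pi(\sigma\cap\sigma')|=|\sigma\setminus\sigma'| .
\]
This proves (iii).
\end{proof}

In the next two lemmas, $U$, $\varepsilon>0$, $\mu$, and the links are as in the proof of Theorem~\ref{thm:check}.

\begin{lemma}\label{lem:MF}
In MaxF interdiction, some element of $U$ belongs to every link.
\end{lemma}
\begin{proof}
For $Y\subseteq U$, let $\lambda(Y)$ be the total weight of the links contained in $Y$, and put
\[
v(Y)=\phi(U\setminus Y)-\phi(U)-\sum_{j\in Y}\mu_{\{j\}} .
\]
Since $g=q$ on proper subsets of $U$, we have
\begin{equation}\label{eq:v}
v(\emptyset)=0,\qquad v(Y)=\varepsilon+\lambda(Y)\quad(Y\ne\emptyset).
\end{equation}
For each $Y$, fix a minimum $(U\setminus Y)$-cut $W_Y$. An element of $Y$ has sign $+$ \emph{in $Y$} if its head is in $W_Y$. Otherwise it has sign $-$, and its tail is outside $W_Y$. This partitions $Y$ into $Y^+$ and $Y^-$.

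For $Y,Z\subseteq U$, put $C^\pm=Y^\pm\cup Z^\pm\cup(Y\cap Z)$. By the observations in Appendix~\ref{apd:exchange}, $W_Y\cup W_Z$ is a $(U\setminus C^+)$-cut and $W_Y\cap W_Z$ is a $(U\setminus C^-)$-cut. Each element occurs as often in $C^+,C^-$ as in $Y,Z$, so the affine terms in $v$ cancel and
\begin{equation}\label{eq:uncross}
v(Y)+v(Z)\ge v(C^+)+v(C^-).
\end{equation}
This has two consequences.
\begin{itemize}
\item[(F1)] If both signs occur in $Y$, then $\lambda(Y)\ge\varepsilon$. Indeed,~\eqref{eq:uncross} with $Z=\emptyset$ gives $v(Y)\ge2\varepsilon$.
\item[(F2)] Let $C\ne\emptyset$, let $i,j\notin C$ be distinct, and let $K$ be a link with $\{i,j\}\subseteq K\subseteq C+i+j$. Then the sign of $i$ in $C+i$ differs from the sign of $j$ in $C+j$. Otherwise~\eqref{eq:uncross} gives $\lambda(C+i)+\lambda(C+j)\ge\lambda(C+i+j)+\lambda(C)$, whereas the right side exceeds the left by at least $\mu_K$.
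\end{itemize}

\emph{Step 1: every inclusion-wise minimal link has two elements.}
Let $K$ be a minimal link with $|K|\ge3$. For every $k\in K$ we have $\lambda(K-k)=0$, so only one sign occurs in $K-k$ by (F1). Two of these sets, $K-i$ and $K-j$, carry the same sign. This contradicts (F2) with $C=K-i-j$.

\emph{Step 2: no two links of size two are disjoint.}
Suppose that $ab$ and $a'b'$ are disjoint links, and put $F=\{a,a',b,b'\}$. If $aa'$ or $bb'$ is a link, then neither $ab'$ nor $a'b$ is, because there are no triangles. After exchanging the names $a'$ and $b'$ if necessary, we may assume that $aa'$ and $bb'$ are not links. Then $v(aa')=v(bb')=\varepsilon$, and each of these two pairs carries a single sign by (F1).

\emph{Case 1: $aa'$ and $bb'$ carry the same sign $\tau$.}
Inequality~\eqref{eq:uncross} gives $2\varepsilon\ge v(F)$, so $\lambda(F)\le\varepsilon$. The triples $F-b'$ and $F-a'$ do not contain the link $a'b'$. Hence their $\lambda$-values are below $\lambda(F)$, and each carries a single sign by (F1). If $F-b'$ carries $\tau$, then~\eqref{eq:uncross} for $F-b'$ and $bb'$ gives
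\[
v(F-b')+v(bb')\ge v(F)+v(\{b\}),
\]
that is, $\lambda(F-b')\ge\lambda(F)$. This is false. Using $aa'$ in the same way, $F-a'$ does not carry $\tau$ either. So the two triples carry the same sign, which contradicts (F2) with $C=ab$ and $K=a'b'$.

\emph{Case 2: $aa'$ and $bb'$ carry different signs.}
By symmetry, let $aa'$ carry $+$ and $bb'$ carry $-$. Write $\{i,\bar\imath\}=\{a,a'\}$ and $\{j,\bar\jmath\}=\{b,b'\}$. If $i\bar\jmath$ and $\bar\imath j$ are links, then (F2) with $C=\{j\}$ shows that $i$ has sign $+$ in $ij$, and (F2) with $C=\{i\}$ shows that $j$ has sign $-$ in $ij$. This applies first to the pairs $ab'$ and $a'b$, which are therefore links by (F1). It then applies to $ab$ and $a'b'$ as well.

The cuts $W_{ab},W_{ab'},W_{a'b},W_{a'b'},W_\emptyset$ thus satisfy the hypothesis of Lemma~\ref{lem:five}. By part (iii), the five new cuts have no larger total capacity, and no switch arc of $N\setminus U$ leaves any of them. By parts (i) and (ii), $V_l$ is a $(U-l)$-cut for each $l\in F$, and $V_*$ is a $(U\setminus F)$-cut. The affine terms cancel again, and we obtain
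\[
v(ab)+v(ab')+v(a'b)+v(a'b')+v(\emptyset)\ \ge\ v(F)+\sum_{l\in F}v(\{l\}).
\]
By~\eqref{eq:v}, the left side is at most $4\varepsilon+\lambda(F)$ and the right side equals $5\varepsilon+\lambda(F)$. This contradiction completes Step 2.

\emph{Step 3.} The links of size two intersect pairwise and form no triangle, so some element of $U$ belongs to all of them. By Step 1, every link contains a link of size two, and hence contains this element.
\end{proof}

\begin{lemma}\label{lem:SP}
In SP interdiction, some two-element subset of $U$ meets every link.
\end{lemma}
\begin{proof}
For $j\in U$ we have $g(U)>q(U)\ge q(U-j)=g(U-j)$. Hence a shortest $U$-path $P$ uses every arc of $U$. Let $a$ be the first of them and $b$ the last. Suppose that some link avoids $a$ and $b$, and take an inclusion-wise minimal such link $K$.

\emph{Step 1: $|K|=2$.}
Otherwise choose $j\in K$ that is neither the first nor the last element of $K$ on $P$, and put $Z=U\setminus K$. Since $g(Z+j)-g(Z)\ge\mu_K>0$, a shortest $(Z+j)$-path uses $j$. Splicing it with $P$ at $j$ gives
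\[
g(U)+g(Z+j)\le g(Z\cup K_1)+g(Z\cup K_2).
\]
Here $K_1$ consists of $j$ and the elements of $K$ before it, and $K_2$ consists of $j$ and those after it. With $q$ in place of $g$, the two sides are equal. Indeed, a subset of $U$ that meets $Z+j$ is counted twice on each side. Any other subset with positive weight lies in $K-j$, so it is a singleton and is counted once on each side. All sets in the inequality except $U$ are proper subsets of $U$. Hence $\varepsilon\le0$, a contradiction.

\emph{Step 2: four links form a cycle.}
Write $K=a'b'$, so that $P$ uses $a,a',b',b$ in this order. Since $\mu_K>0$, a shortest $(U-a-b')$-path uses $a'$, a shortest $(U-a'-b)$-path uses $b'$, and a shortest $(U-a-b)$-path uses $a'$ or $b'$. By Lemma~\ref{lem:splice}(ii) and~\eqref{eq:DU}, each of $ab'$, $a'b$, and $ab$ has weight at least $\varepsilon$. So every pair in $F=\{a,a',b,b'\}$ other than $aa'$ and $bb'$ is a link.

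\emph{Step 3: this is impossible.}
Put $Z=U\setminus F$, and let $i,j\in F$ be distinct. One of the four links contains $i$ and not $j$, so $g(Z+i+j)>g(Z+j)$. By symmetry, a shortest $(Z+i+j)$-path uses both $i$ and $j$. Fix one for each pair, and write $i\to j$ if it uses $i$ first.

If $i\to j\to k$, then Lemma~\ref{lem:splice}(i) applies to the proper subset $S=Z+i+j+k$ of $U$. It gives $\mu_{\{i,k\}}\le D_{ik}q(S)=D_{ik}g(S)\le0$. Therefore $\{i,k\}$ is $aa'$ or $bb'$.

Every tournament has a Hamiltonian path, say $i_1\to i_2\to i_3\to i_4$. Then $\{i_1,i_3\}$ and $\{i_2,i_4\}$ are the pairs $aa'$ and $bb'$. If $i_3\to i_1$, then $i_2\to i_3\to i_1$ violates the previous paragraph. If $i_1\to i_3$, then $i_1\to i_3\to i_4$ does. Hence every link meets $\{a,b\}$.
\end{proof}

\subsection{Proofs of Corollaries~\ref{cor:hull} and~\ref{cor:game}}\label{apd:cor}

\begin{proof}[Proof of Corollary~\ref{cor:hull}]
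If $A$ is the incidence matrix of a balanced family, then $\{u:Au\ge1,\ 0\le u\le1\}$ is an integral polytope~\cite{FHO}. Adding a new element to a single member creates no cycle. Hence the constraints on $(x,z)$ in (i) define an integral polytope. Those in (ii) do so because their matrix is totally unimodular. For binary $x$, the best feasible $z$ makes the bound on $\theta$ equal to $\phi(x)$, by Theorem~\ref{thm:form}. Taking convex combinations proves both claims.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:game}]
Discard players of capacity zero and set $\delta_j=f_j$. The worth of $Y$ is $\phi(N\setminus Y)-\phi(N)$, which is supermodular exactly when $\phi$ is. Theorem~\ref{thm:check} decides this. In the convex case the worth equals $\sum_{K\subseteq Y}m_K$ by Theorem~\ref{thm:form}(i). So the $m_K$ are the Harsanyi dividends, and the Shapley value of player $j$ is $\sum_{K\ni j}m_K/|K|$.
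\end{proof}

\subsection{Proof of Theorem~\ref{thm:SPsub}}\label{apd:SPsub}

\begin{proof}
The conditions are necessary, because an element with zero value in a nondecreasing submodular function has zero marginal value everywhere. For sufficiency, let $\rho^*(X)$ be the minimum of $\sum_I\rho(I)$ over the families of intervals that cover $X\cap R$. We show that $\rho^*$ is submodular and equals $\rho$.

\emph{Step 1: $\rho^*$ is submodular.}
This is a standard uncrossing argument; cf.~\cite{Edmonds}. Combine optimal covers for $X$ and $X'$, keeping repetitions. While two intervals intersect and neither contains the other, replace them by their union and intersection. This preserves the number of times each element is covered, and by (ii) it does not increase the cost. The process ends because $\sum|I|^2$ increases. In the final family, one copy of each maximal interval gives a cover for $X\cup X'$, and the other intervals give a cover for $X\cap X'$.

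Below we work in the original network and use the reduced lengths $c_{(u,v)}+\ell(u)-\ell(v)$, where $\ell$ is the distance from $s$ under no attack. Nodes unreachable from $s$ are ignored. Reduced lengths are nonnegative and vanish on $P_0$. After $\delta_j$ is added on each $j\in X$, the reduced distance from $s$ to $t$ is $\rho(X)$.

\emph{Step 2: $\rho\ge\rho^*$.}
Let $P$ be a shortest path under the attack $X$, and let $j_1,\dots,j_k$ be the arcs of $R$ on $P$, in order. Put $j_0=0$ and $j_{k+1}=r+1$, standing for $s$ and $t$. Whenever $j_{l+1}>j_l+1$, let $I_l=\{j_l+1,\dots,j_{l+1}-1\}$. The part of $P$ between $j_l$ and $j_{l+1}$ extends along $P_0$ to an $s$--$t$ walk that avoids $I_l$. So this part has reduced length at least $\rho(I_l)$, before impacts are added. The intervals $I_l$ cover the arcs of $R$ outside $P$. Each $j\in X\cap R$ on $P$ adds $\delta_j\ge\rho(\{j\})$ to the length of $P$. Together, the $I_l$ and these singletons form a cover of cost at most $\rho(X)$.

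\emph{Step 3: $\rho\le\rho^*$.}
Choose an optimal cover for $X$ with maximal union and, subject to this, with the fewest intervals. By (ii), no two of its intervals overlap or are adjacent. Let $I$ be one of them. Its \emph{neighbors} are the elements of $R$ immediately before and after it, when these exist. Maximality gives $\rho(I+j)>\rho(I)$ for each neighbor $j$. By (i), every shortest path under the attack $I\cup N_0$ therefore uses the neighbors of $I$.

Let $P'$ be the initial part of $P_0$ ending with the left neighbor, or the node $s$ if there is none. Let $P''$ be the final part starting with the right neighbor, or the node $t$. Take a shortest path under the attack $I\cup N_0$, and let $Q_I$ be its part from its last node on $P'$ to its next node on $P''$. Since $P'$ and $P''$ are unattacked and have reduced length zero, extending $Q_I$ along them gives another shortest path. That path uses the neighbors of $I$, while $Q_I$ has no arc of $P'$ or $P''$. Hence $Q_I$ runs from the end of $P'$ to the start of $P''$. It avoids $R\setminus I$ and has reduced length $\rho(I)$ under the attack $I\cup N_0$.

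For every $I$ in the cover, substitute $Q_I$ for the corresponding part of $P_0$. The replaced parts are disjoint, and no retained arc of $P_0$ is in $X$. Under the attack $X$, the resulting walk has reduced length at most $\sum_I\rho(I)=\rho^*(X)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:MFhard}}\label{apd:MFhard}

\begin{proof}
Two sets violating submodularity certify a negative answer, so the problem is in coNP. We reduce from the problem of deciding whether a simple graph $(V,E)$ has a clique on $r$ vertices, where $4\le r\le|V|$. Put $k=\binom r2$ and $p=k-r\ge2$.

The network has nodes $s,t,u,o$ and one node for each element of $E\cup V$. The attackable arcs are $(u,e)$ for $e\in E$, which we identify with $e$, together with $\alpha=(u,t)$ and $\beta=(s,o)$. Each has unit capacity and is deleted when attacked. The non-attackable arcs are $(s,u)$ with capacity $k$, the arc $(o,t)$ with capacity $p$, unit arcs from each $e\in E$ to $o$ and to the two ends of $e$, and a unit arc from each vertex of $V$ to $t$. This network has the stated form.

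Let $h(Y)=\phi(N\setminus Y)$, which is submodular exactly when $\phi$ is. Write $[\beta\in Y]$ for the indicator of $\beta\in Y$. Clearly
\begin{equation}\label{eq:upper}
h(Y)\le\min\{|Y-\beta|,k\}+[\beta\in Y].
\end{equation}
Let $V(J)$ be the set of ends of the edges in $J\subseteq E$. By Hall's theorem, a set $Y$ with $|Y-\beta|\le k$ can be saturated if
\[
|J|-|V(J)|+[\beta\in Y]\le p\qquad\text{for all }J\subseteq Y\cap E.
\]
For $|J|\le k$ we have $|J|-|V(J)|\le p$, with equality only if $J$ is the edge set of an $r$-clique. This is immediate when $|V(J)|\ge r$. When $|V(J)|=r'<r$, it follows from $\binom{r'}2-r'<\binom r2-r$.

If there is no $r$-clique, every $Y$ with $|Y-\beta|\le k$ can be saturated. Then~\eqref{eq:upper} is an equality for all $Y$, and $h$ is submodular.

If $J$ is the edge set of an $r$-clique, then $h(J)=h(J+\alpha)=k$. Also $h(J+\beta)=k$, since the reachable arcs into $t$ have total capacity $r+p=k$. For $e\in J$, the set $J-e+\alpha+\beta$ can be saturated, so $h(J+\alpha+\beta)=k+1$. Hence $h$ is not submodular.
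\end{proof}

\subsection{Proof of Theorem~\ref{thm:MCFhard}}\label{apd:MCFhard}

\begin{proof}
Membership in coNP is as before. Take a 3-CNF formula with $C\ge1$ clauses, and let $F(z)$ count the clauses falsified by the assignment $z$. Add two variables $z_\alpha,z_\beta$ and define
\[
\psi(z)=z_\alpha z_\beta\,(F(z)-1)+2C\sum_{\{i,j\}\ne\{\alpha,\beta\}}z_iz_j ,
\]
where the sum runs over pairs of distinct variables. The first term takes values in $[-1,C-1]$, so its mixed second differences are at least $-2C$. Thus only the pair $\{\alpha,\beta\}$ can have a negative mixed second difference in $\psi$, and for this pair the difference is $F(z)-1$. Hence $\psi$ is supermodular, and $-\psi$ is submodular, exactly when the formula is unsatisfiable. It suffices to realize each of $\psi$ and $-\psi$, up to an affine function, as a MinCF value function with $z=1-x$.

Each of the two functions is a sum of polynomially many integer-valued terms in at most five variables. After a constant is added, such a term is a nonnegative integer combination of indicators of assignments to its variables. The indicator that $k$ literals are all true equals the positive part of their sum minus $k-1$. So it suffices to realize
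\[
\Psi(z)=\sum_l\omega_l\max\{0,\ a_l^\top z-b_l\},
\]
where the entries of $a_l$ lie in $\{-1,0,1\}$, the numbers $\omega_l\ge0$ and $b_l$ are polynomially bounded integers, and each maximum is $0$ or $1$. Put $M=1+\sum_l\omega_l$, so that $0\le\Psi<M$.

For each $l$, create nodes $u_l$ and $u'_l$ with demands $b_l$ and $-b_l$. Add an arc $(u_l,u'_l)$ of cost $\omega_l$ and an arc $(u'_l,u_l)$ of cost zero, both of capacity $5+|b_l|$. For each variable $i$, create nodes $v_i,v'_i$ of demand zero. If $a_{li}=1$, add the arcs $(v_i,u_l)$ and $(u'_l,v'_i)$. If $a_{li}=-1$, add $(v_i,u'_l)$ and $(u_l,v'_i)$. These arcs have unit capacity and zero cost. Finally, add an attackable arc $(v'_i,v_i)$ of cost $-M$ and capacity $k_i=|\{l:a_{li}\ne0\}|$. An attack either deletes this arc or raises its cost to $M$, according to the type of attack considered. The demands sum to zero, so $Ty\ge d$ forces $Ty=d$.

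Suppose that each attackable arc $i$ carries $k_iz_i$. Then all unit arcs of variable $i$ carry $z_i$, and the net flow from $u_l$ to $u'_l$ on the two arcs joining them is $a_l^\top z-b_l$. This is feasible, and its least cost is
\[
\Psi(z)-M\sum_ik_iz_i .
\]
Any other integral flow costs at least $M-M\sum_ik_iz_i$, which is larger. Since an integral optimal flow exists, the displayed value is $\phi(x)$. All numbers in the construction are polynomially bounded.
\end{proof}

\end{document}
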